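# The Mechanism Matters: Tight Approximation Bounds for Submodular Optimization with Peer-Prediction Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A data collector with a limited budget wants to select informative data providers, each of whom is paid by comparing her report with that of her best selected peer. For arbitrary payments, this problem is known to be as hard to approximate as maximum clique. Actual payments, however, come from applying a mechanism to jointly distributed signals. We ask whether the choice of mechanism affects how well the providers can be selected, and show that it does.

Let $\tau$ be the smallest permitted expected payment, on a scale where a perfectly correlated peer yields 1. For fixed $\tau$, the best polynomial-time approximation ratio is $\Theta(\tau^{1/2})$ for output agreement and the quadratic scoring rule, $\Theta(\tau^{2/3})$ for correlated agreement, and $\Theta(\tau)$ for squared-distance agreement. If the running time must also be polynomial in $1/\tau$, the exponents $1/2$ and $2/3$ become exactly $2/3$ and $4/5$. For sensors in a planar isotropic field, the ratio is an absolute constant. The hardness results assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

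## Introduction

Crowdsourced data can rarely be checked against the truth. Peer-prediction mechanisms address this by paying each data provider according to how well her report fits that of a peer. A data collector who uses them has two decisions to make:

- which mechanism turns reports into payments;
- which providers to recruit with the available budget.

Radanovic, Singla, Krause, and Faltings (2018) formalized the second decision as submodular maximization with *peer-prediction constraints*. Every selected provider needs a selected peer against whom she expects to earn at least a threshold $\tau$. She is then scored against her best selected peer, so recruiting one provider can raise the cost of many others.

They proved that the problem is NP-hard to approximate within $n^{1-\epsilon}$, where $n$ is the number of providers. They also gave a greedy algorithm that performs well when the cost is nearly modular. When payments range up to 1, their bound in terms of $\tau$ is of order $\tau^2/\omega$, where $\omega$ is the largest number of peers of a provider.

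That analysis treats the two decisions as independent, and allows any table of expected payments. A real mechanism cannot produce an arbitrary table. For example, a provider cannot often agree with each of many providers who rarely agree with one another. This raises the question that we study: *does the choice of mechanism determine how well a crowd can be selected?*

### Overview of Our Approach

Table 1 gives the answer. Here $X_v$ is the signal of provider $v$, and $\sigma_{uv}$ is the correlation of two unbiased binary signals.

| Family | Expected payment | Fixed $\tau$ | Time $\mathrm{poly}(n,1/\tau)$ |
|---|---|---|---|
| Isotropic field, fixed dimension | non-increasing in distance | $\Theta(1)$ | $\Theta(1)$ |
| Output agreement | $\Pr[X_u=X_v]$ | $\Theta(\tau^{1/2})$ | $\tau^{2/3}$ |
| Quadratic score | $\sigma_{uv}^2$ | $\Theta(\tau^{1/2})$ | $\tau^{2/3}$ |
| Correlated agreement | $\lvert\sigma_{uv}\rvert$ | $\Theta(\tau^{2/3})$ | $\tau^{4/5}$ |
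| Squared distance | $1-\mathbb E(X_u-X_v)^2$ | $\Theta(\tau)$ | $\Theta(\tau)$ |

*Table 1: Optimal approximation ratios, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. An entry $\tau^{e}$ means that $\Omega(\tau^e)$ is achievable and $\Omega(\tau^{e-\epsilon})$ is not, for any $\epsilon>0$. No entry depends on $n$ or $\omega$.*

Our main contributions are:

- Hard instances that are realized by actual signals. The main construction reaches an arbitrarily large gap in the number of selectable providers while keeping a fixed gap between payments.
- A crowding inequality, which limits how many payments a single provider can raise substantially.
- A greedy algorithm that exploits this inequality and matches every hardness result.

Proofs that are not given in the main text are in the appendix.

## Problem Statement

We use the model of Radanovic et al. (2018) with symmetric payments.

### Nodes and Utility

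Providers form a set $V$ of $n$ nodes. The utility $f:2^V\to\mathbb R_{\ge0}$ is monotone and submodular, has $f(\emptyset)=0$, and is given by a value oracle. We write $f(T\mid U)=f(T\cup U)-f(U)$.

### Peer-Prediction Mechanisms

Let $w(u,v)=w(v,u)\le1$ be the expected payment to $v$ when she is scored against $u$ and both are truthful. Two distinct nodes are *peers* if $w(u,v)\ge\tau$, where $\tau\in(0,1)$ is the threshold called $\tau_{min}$ by Radanovic et al. We consider five families of instances.

**Output agreement (OA).** Signals are discrete and a match pays 1 (von Ahn and Dabbish 2004). Thus $w(u,v)=\Pr[X_u=X_v]$.

**Quadratic score (QS).** Signals are uniform on $\{\pm1\}$, and $\sigma_{uv}=\mathbb E X_uX_v$. The mechanism of Miller, Resnick, and Zeckhauser (2005) with the quadratic rule pays $1-(X_u-\sigma_{uv}X_v)^2$. Thus $w(u,v)=\sigma_{uv}^2$.

**Correlated agreement (CA).** Signals are as in QS. The mechanism of Shnayder et al. (2016), scaled by 2, pays $\mathrm{sgn}(\sigma_{uv})(X_uX_v-X'_uX''_v)$, where the primed signals come from two other independent tasks. Thus $w(u,v)=|\sigma_{uv}|$.

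**Squared distance (SD).** Signals are real and the payment is $1-(X_u-X_v)^2$ (Waggoner and Chen 2014). This is the running example of Radanovic et al.

**Isotropic field (ISO).** Nodes are distinct points of $\mathbb R^d$ for a fixed $d$, and $w$ is any non-increasing function of distance.

Throughout, we set $q=1$ for OA and QS, and $q=2$ for CA.

### Optimization Problem

For $v\in S$, let $p_S(v)=\max_{u\in S\setminus\{v\}}w(v,u)$ be her payment against her best peer in $S$. Given the matrix $w$, the threshold $\tau$ and a budget $B$, the problem is
$$
\max f(S)\quad\text{s.t.}\quad p_S(v)\ge\tau\ \text{ for all }v\in S,\qquad \sum_{v\in S}p_S(v)\le B. \tag{1}
$$
We assume $B\ge6$, so the budget covers a few payments at the maximum rate. We may assume $B\le n$, since a larger budget never binds.

We fix an optimal set $O$ and write $p_v=p_O(v)$. Notice that $|O|\le B/\tau$. For $v\in O$, let $h(v)$ be a best peer of $v$ in $O$, chosen to be a nearest neighbor in the ISO family. The *leaves* of a *hub* $h\in O$ are the nodes of $L_h=\{v\in O:h(v)=h\}$.

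Algorithms may be randomized. They must always return a feasible set, and their ratio is measured in expectation.

## Methodology

We first show how much hardness each mechanism permits. We then identify the structure that prevents it from permitting more, and use that structure to relax the budget constraint.

### Hardness Results

Problem (1) contains the task of finding many weakly correlated nodes.

**Lemma 1.** *Let $V_0$ be a set of nodes from one of the families OA, QS, CA, SD. Let $M\ge3/\tau$ be an integer and $\rho,\delta>0$. One can efficiently extend $V_0$ to an instance of (1) in the same family, with modular $f$, such that:*

1. *if some $M$ nodes of $V_0$ have pairwise $w\le\tau$, then $f(O)\ge M$;*
2. *if every subset of $V_0$ with pairwise $w<\rho$ has at most $\delta M$ nodes, then $f(O)\le(\delta+2\tau/\rho)M$.*

*Proof.* Give each $v\in V_0$ a helper $v'$, using independent randomness. In OA, $v'$ copies $X_v$ with probability $\tau$ and otherwise has a private symbol. In CA and QS, it copies $X_v$ with probability $\tau$ and $\sqrt\tau$, respectively, and otherwise has a fresh uniform sign. In SD, it adds centered noise of variance $1-\tau$ to $X_v$. In each case $w(v,v')=\tau$, and all payments involving a helper are at most $\tau$.

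Set $f(S)=|S\cap V_0|$ and $B=2M\tau$. In case 1, the $M$ nodes and their helpers are feasible. In case 2, at most $B/\rho$ nodes of a feasible set are paid $\rho$ or more, and its other nodes in $V_0$ have pairwise $w<\rho$. ∎

Standard reductions shrink $\delta$ by spreading each signal over more conflicts, which also shrinks $\rho$. The next lemma makes $\delta$ arbitrarily small while the payments stay fixed.

**Lemma 2.** *Fix a rational $r\in(0,1/2)$ and $\delta>0$. Given an integer $M$ and the matrix $K(u,v)=\Pr[Y_u=Y_v]$ of a family of discrete random variables, it is NP-hard to distinguish between the following cases:*

1. *some $M$ nodes have pairwise $K\le r^2$;*
2. *every set with pairwise $K<r/2$ has at most $\delta M$ nodes.*

*Moreover, $M$ can be required to exceed any given constant.*

For CA we use two known results.

- Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the following has no polynomial-time algorithm for any sufficiently large prime $R$. The input is a 6-partite constraint satisfaction problem (CSP) of arity 6, with alphabet size $R$ and at most $R$ constraints per variable. The task is to decide whether its value, the largest satisfiable fraction of constraints, is at least $1/2$ or at most $3/R$ (Lee, Svensson, and Thiery 2024, Theorem 4.1 and Remark 2.2).
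- If $D$ is a power of 4, then $\mathbb R^D$ has $D/2+1$ *mutually unbiased* orthonormal bases: vectors from different bases have inner product $\pm1/\sqrt D$ (Cameron and Seidel 1973; see Boykin et al. 2005).

**Theorem 1.** *Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is a constant $C$ such that, for every sufficiently small fixed rational $\tau$, no polynomial-time algorithm has ratio $C\tau^{1/2}$ on OA or QS, $C\tau^{2/3}$ on CA, or $C\tau$ on SD. This holds even for modular $f$.*

*Proof.* It suffices to bound the gap $\delta+2\tau/\rho$ in Lemma 1, since repeated runs of an algorithm with twice that ratio would distinguish the two cases.

For OA, QS and SD, apply Lemma 2 with $\delta=\tau$. Let $g$ assign independent uniform signs to the possible values of the $Y_v$, so that $\mathbb E\,g(Y_u)g(Y_v)=K(u,v)$.

- OA: take $X_v=Y_v$, $r\in[\tau^{1/2}/2,\tau^{1/2}]$ and $\rho=r/2$. Then $w=K$ and the gap is at most $9\sqrt\tau$.
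- QS: take $X_v=g(Y_v)$, $r\in[\tau^{1/4}/2,\tau^{1/4}]$ and $\rho=r^2/4$. Then $w=K^2$ and the gap is at most $33\sqrt\tau$.
- SD: take $X_v=\sqrt{8/15}\,g(Y_v)$, $r=1/4$ and $\rho=1/15$. Then $w=(16K-1)/15$ and the gap is at most $31\tau$.

For CA, choose a prime $R\in[\tau^{-2/3},2\tau^{-2/3}]$ and a power of four $D\in[2R,8R)$. For small $\tau$, we have $\sqrt D\ge64$. Take $R+1$ mutually unbiased bases, use one as the coordinate system, and scale the others by $\sqrt D$. This gives vectors $b^a_j\in\{\pm1\}^D$, where $a\in[R]$ names the basis and $j\in[D]$.

Consider a CSP as above with constraint set $E$. Number the constraints at each variable $x$ by distinct indices $j(x,e)\in[R]$. Create a node for each constraint $e=(x_1,\dots,x_6)$ and each tuple of labels $(a_1,\dots,a_6)$ that satisfies it.

To generate the signals, draw a position $i\in[6]$ with probability $2^{i-1}/63$, a uniform coordinate $\xi\in[D]$, and independent uniform signs $g(x)$. The signal of the node is $g(x_i)\,b^{a_i}_{j(x_i,e)}(\xi)$. Two nodes then have correlation $\sigma=\frac1{63}\sum_i2^{i-1}s_i$, where:

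- $s_i=\pm1/\sqrt D$ if they give different labels to the same $i$-th variable;
- $s_i=1$ if they come from the same constraint and have the same $i$-th label;
- $s_i=0$ otherwise.

Distinct nodes with consistent labels come from different constraints, so they have $\sigma=0$. For inconsistent nodes, $63\sqrt D\,\sigma$ is a nonempty signed sum of distinct powers of two, and hence a nonzero integer.

Lemma 1 therefore applies with $M=\lceil|E|/2\rceil$, $\delta=6/R$ and $\rho=1/(63\sqrt D)$. We ensure $M\ge3/\tau$ by taking disjoint copies of the CSP. The gap is $6/R+126\tau\sqrt D=O(\tau^{2/3})$. ∎

When $\tau$ is part of the input, the need for a peer makes the problem strictly harder. One can hide an independent set among the hubs, and another among the leaves of each hub, so that the two losses multiply.

**Theorem 2.** *Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and $\epsilon>0$. On each of OA, QS and CA, no algorithm running in time $\mathrm{poly}(n,1/\tau)$ has ratio $\Omega(\tau^{2q/(2q+1)-\epsilon})$, even for modular $f$.*

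### Structural Properties of the Payments

Call numbers $\kappa_v\in[p_v,1]$, for $v\in O$, *$t$-sparse* if every $a\in V$ satisfies $w(v,a)>\kappa_v$ for at most $t$ nodes $v\in O\setminus\{a\}$. In words, no node can push more than $t$ payments in $O$ above these levels.

**Lemma 3 (Crowding).** *In OA, QS and CA, the numbers $\kappa_v=\min\{1,\ 2t^{-1/q}+tp_v\}$ are $t$-sparse for every integer $t\ge1$.*

Let $K_d$ be the kissing number of $\mathbb R^d$, so $K_2=6$.

**Lemma 4.** *In ISO, the numbers $\kappa_v=p_v$ are $K_d$-sparse, and every hub has at most $K_d$ leaves.*

### Relaxed Optimization Problem

We make the cost additive by promising each recruited node that her payment will not exceed a cap.

A *team* $z=(T,\kappa)$ is a nonempty set $T$ with caps satisfying $\tau\le p_T(v)\le\kappa(v)\le1$ for all $v\in T$, and total cap $\kappa(T)\le3$. It *blocks* a node $a$ if $w(v,a)>\kappa(v)$ for some $v\in T\setminus\{a\}$. A team never blocks its own members, and a cap of 1 blocks nobody.

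We charge a team for both its caps and the nodes it blocks. Given positive weights $y_0$ and $(y_a)_{a\in V}$ with total $\Phi$, define the prices
$$
\pi(z)=\frac{y_0\,\kappa(T)}B+\sum_{a\text{ blocked by }z}y_a,\qquad
\pi(v,c)=\frac{y_0\,c}B+\sum_{a\ne v:\,w(v,a)>c}y_a .
$$
Then $\pi(z)\le\sum_{v\in T}\pi(v,\kappa(v))$. For $t$-sparse numbers $\kappa_v$ and coefficients $\gamma_v\in[0,\gamma]$, exchanging the order of summation gives
$$
\sum_{v\in O}\gamma_v\,\pi(v,\kappa_v)\le\Phi\cdot\max\Big\{\frac1B\sum_{v\in O}\gamma_v\kappa_v,\ \gamma t\Big\}. \tag{2}
$$

Lowering a cap $\kappa(v)$ to the largest entry $w(v,a)\le\kappa(v)$ leaves a team that blocks the same nodes at no higher price. An algorithm therefore needs to try at most $n$ caps per node.

## Algorithm

Our algorithm, PPCTeams, maintains a set $U$ of recruited nodes and a set $Z$ of blocked nodes. A team is *free* if it has no member in $Z$, and its *density* is $f(T\mid U)/\pi(z)$. In each round, a search routine proposes a free team of high density. Every proposal updates the weights, but only a random fraction of the proposals is accepted.

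> **Algorithm 1: PPCTeams**
>
> 1. Set $U=Z=\emptyset$, $b=0$, all weights to 1, and $\theta=1/(30\log_2(n+1))$.
> 2. While $\Phi\le(n+1)^2$, $b\le B/2$, and some pair of peers lies outside $Z$:
>    - (a) Obtain a free team $z=(T,\kappa)$ from the search routine.
>    - (b) Multiply $y_0$ by $1+\kappa(T)/B$, and double $y_a$ for each $a$ blocked by $z$.
>    - (c) With probability $\theta$, accept $z$: add $T$ to $U$, the nodes it blocks to $Z$, and $\kappa(T)$ to $b$.
> 3. Output the set $S$ of nodes in $U\setminus Z$ that have a peer in $U\setminus Z$.

### Analysis

Let $O'=\{v\in O:v\notin Z,\ h(v)\notin Z\}$ be the part of the optimum that is still available. For $\Lambda\ge1$, call a search routine *$\Lambda$-good* if its proposal always has density at least $f(O'\mid U)/(\Lambda\Phi)$.

**Lemma 5.** *PPCTeams runs for $O(n\log n/\tau)$ rounds and returns a feasible set. With a $\Lambda$-good search routine, $\mathbb Ef(S)\ge f(O)/(100\Lambda)$.*

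The simplest routine returns a densest free team among those with at most $\ell$ nodes. It takes time $n^{O(\ell)}$.

**Theorem 3.** *With this routine, PPCTeams has the following guarantees:*

1. *on OA, QS and CA, ratio $\Omega(\tau^{q/(q+1)})$ in time $n^{O(1/\sqrt\tau)}$;*
2. *on ISO, ratio $1/(300K_d)$ in time $\mathrm{poly}(n,1/\tau)$;*
3. *for any symmetric $w\le1$, including SD, ratio $\tau/300$ in time $\mathrm{poly}(n,1/\tau)$.*

*Proof.* Let the numbers $\kappa_v$ be $t$-sparse, and let $\Pi=\sum_{v\in O}\pi(v,\kappa_v)$. For each hub $h$, split $L_h\cap O'$ into groups, closing a group as soon as its numbers $\kappa_v$ sum to at least 1. At most one nonempty group per hub stays open.

Turn each group into a free team by giving its nodes the caps $\kappa_v$ and adding $h$. The hub gets cap 1 in a closed group and cap $\kappa_h$ in the open one. Each total cap is at most 3.

The leaves contribute at most $\Pi$ to the sum of the prices of these teams. So do the hubs of open groups. In a closed group, the hub has price $y_0/B$, which is at most the total price of its leaves. The prices therefore sum to at most $3\Pi$.

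The teams cover $O'$, so by submodularity one of them has density at least $f(O'\mid U)/(3\Pi)$. If $\ell$ is large enough to include these teams, (2) shows that the routine is $\Lambda$-good with
$$
\Lambda=3\max\Big\{\frac1B\sum_{v\in O}\kappa_v,\ t,\ 1\Big\}.
$$

For claim 1, take $t=\lceil\tau^{-q/(q+1)}\rceil$, so that $t^{-1/q}\le t\tau$. By Lemma 3, the numbers $\kappa_v=\min\{1,3tp_v\}$ are $t$-sparse, and $\Lambda\le9t$. Since $\kappa_v\ge\sqrt\tau$, it suffices to take $\ell=1+\lceil\tau^{-1/2}\rceil$.

For claim 2, Lemma 4 gives $\Lambda=3K_d$ with $\ell=K_d+1$. For claim 3, the numbers $\kappa_v=1$ are 0-sparse and give $\Lambda\le3/\tau$ with $\ell=2$. Lemma 5 completes the proof. ∎

### A More Efficient Search

For OA, QS and CA, we now replace enumeration by a greedy search. Set
$$
t=\lceil\tau^{-q/(2q+1)}\rceil,\qquad \kappa_0=\min\{1,3t^2\tau\}.
$$
The routine returns the densest team among the following candidates.

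First, every pair of peers outside $Z$ is a candidate, with both caps equal to 1.

Second, consider each $h\notin Z$ and each positive number $F=i\cdot f(u\mid U)$, where $u\in V$ and $i\in[n]$. Put $\beta=F/(11t^2\Phi)$ and grow a set $A$ from $\emptyset$. A node $v\notin Z\cup A\cup\{h\}$ is *eligible* if
$$
\tau\le w(v,h)\le t\tau,\qquad w(v,u)\le\kappa_0\ \text{ for all }u\in A,\qquad f(v\mid U\cup A)\ge\beta\,\pi(v,\kappa_0).
$$
Repeatedly add an eligible node of largest marginal utility, until none remains or $|A|\kappa_0\ge1$. Every team on $A\cup\{h\}$ with cap $\kappa_0$ on $A$, and any cap on $h$, is a candidate.

**Theorem 4.** *With this routine, PPCTeams runs in time $\mathrm{poly}(n,1/\tau)$ and has ratio $\Omega(\tau^{2q/(2q+1)})$ on OA, QS and CA.*

Theorems 1–4 together establish Table 1.

## Application to Crowd Sensing

Radanovic et al. (2018) evaluate their algorithms on sensors in a city, using the SD mechanism and a Gaussian variogram. The expected payment is then a decreasing function of distance, so these instances belong to ISO with $d=2$.

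Theorem 3 gives them a constant ratio for every threshold, every density of sensors and every monotone submodular utility. This is due to the geometry, because on unrestricted signals SD is the hardest family in Table 1. Our results concern worst-case asymptotics: we have not optimized the constants or run experiments.

## Related Work

**Information elicitation.** The mechanisms we compare were designed and analyzed for their incentive properties (von Ahn and Dabbish 2004; Miller, Resnick, and Zeckhauser 2005; Waggoner and Chen 2014; Shnayder et al. 2016). The closest work is that of Radanovic et al. (2018), who introduced problem (1). Their guarantee also covers asymmetric payments, and can be numerically better than ours when the cost is nearly modular. We know of no earlier mechanism-specific bounds for this problem.

**Submodular function maximization.** Srivastava and Teng (2026) study supermodular budgets, but the cost in (1) need not be supermodular. Borradaile, Heeringa, and Wilfong (2012) decompose solutions into stars for a knapsack problem in which each item needs a selected neighbor and costs are fixed. Our caps resemble the disks that Aggarwal, Wang, and Zhao (2026) use for nearest-neighbor effects between advertisements.

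The weight updates in PPCTeams follow Azar and Gamzu (2012). Sampling and then deleting conflicting elements is a standard technique, used in a closely related way by Chekuri and Quanrud (2023). The eligibility test adapts the density threshold of Badanidiyuru and Vondrák (2014).

**Hardness of packing.** Our reductions follow the scheme of Hazan, Safra, and Schwartz (2006) and Lee, Svensson, and Thiery (2024), who replace each CSP variable by a gadget. Our gadgets must in addition be realizable as correlations of a prescribed strength. The one behind Lemma 2 is analyzed with the graph container argument of Kleitman and Winston (1982), in the form due to Sapozhenko (2001).

## Conclusion

We have shown that the choice of a peer-prediction mechanism determines how well data providers can be selected under a budget. For five families of payments, we found the optimal approximation ratio up to a constant factor when the threshold is fixed, and the optimal exponent when it is part of the input. The optimal constants, and the case of asymmetric payments, remain open.

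## Appendix

### Proof of Lemma 2

**Statement:** *It is NP-hard to distinguish whether some $M$ nodes have pairwise $K\le r^2$, or every set with pairwise $K<r/2$ has at most $\delta M$ nodes.*

*Proof.* Let $\eta=\delta/17$. We reduce from bounded-degree label cover (Raz 1998; Feige 1998). There are constants $R,\Delta$ such that the following is NP-hard. Given a bipartite CSP of arity two, with alphabet $\mathbb Z_R$ and at most $\Delta$ constraints per variable, decide whether it is satisfiable or has value at most $\eta$.

*Containers.* Consider the graph on $\mathbb Z_R^m$ in which two words are adjacent if they differ in exactly one coordinate. Write $\Gamma(T)$ for the set of neighbors of $T$.

Given an independent set $I$, start with $T=\emptyset$. While some word of $I$ has at least $m$ neighbors outside $\Gamma(T)$, add it to $T$. At the end, $|T|\le R^m/m$. Let $Q$ be the set of words outside $\Gamma(T)$ that have fewer than $m$ neighbors outside $\Gamma(T)$. Then $I\subseteq Q$, and we call $Q$ a *container*. Since $T$ determines $Q$, there are at most $(em)^{R^m/m}$ containers.

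All degrees in the graph induced by $Q$ are less than $m$. On the other hand, each of the $m$ coordinate directions partitions the words into $R^{m-1}$ cliques. By Cauchy–Schwarz, the average degree in $Q$ is at least $m(|Q|/R^{m-1}-1)$. Hence $|Q|\le2R^{m-1}$.

Let $C_a$ be the set of words with coordinate sum $a$. It is an independent set of size $R^{m-1}$. Put $\mu_Q(a)=|Q\cap C_a|/R^{m-1}$, so that $\sum_a\mu_Q(a)\le2$.

*The gadget.* Let $N=\lfloor R^{m-1}/(4\Delta)\rfloor$. We claim that for all large $m$ there are injections $\phi_a:[2\Delta]\times[N]\to C_a$ such that
$$
\#\{j:\phi_a(i,j)\in Q,\ \phi_b(i',j)\in Q'\}\le\big(4\mu_Q(a)\mu_{Q'}(b)+\eta/R^2\big)N \tag{3}
$$
for all containers $Q,Q'$, all labels $a,b$, and all $i\ne i'$.

Choose the injections independently and uniformly, and reveal the $2N$ words in (3) in order of $j$. Given the past, each word is uniform among at least half of its class. Thus each $j$ is counted with conditional probability at most $4\mu_Q(a)\mu_{Q'}(b)$. By comparison with a binomial variable and Hoeffding's inequality, (3) fails with probability at most $\exp(-2\eta^2N/R^4)$.

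There are at most $(2\Delta R)^2(em)^{2R^m/m}=\exp(o(N))$ inequalities as $m\to\infty$, which proves the claim. Fix such an $m$ and such injections. They do not depend on the input, and $N$ can be as large as we wish.

*The reduction.* Give each constraint $e=(x,y)\in E$ a left index $i_e\in\{1,\dots,\Delta\}$ and a right index $i'_e\in\{\Delta+1,\dots,2\Delta\}$, so that different constraints have different indices at any shared variable.

Create a node $(e,j,a,b)$ for each $j\in[N]$ and each pair $(a,b)$ satisfying $e$. This node *places* the word $\phi_a(i_e,j)$ at $x$ and the word $\phi_b(i'_e,j)$ at $y$. Let $M=N|E|$.

To generate the random variables, choose a side uniformly, and choose $J\subseteq[m]$ by including each coordinate independently with probability $1-r$. Let $Y_v$ consist of the variable of $v$ on that side, together with the restriction to $J$ of the word that $v$ places there. Then $K(u,v)$ is a sum with one term $\frac12r^k$ for each shared variable, where $k$ is the Hamming distance between the two words placed at it.

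*Completeness.* Given a satisfying assignment, take the $M$ nodes that agree with it. At each variable they place distinct words from a single class $C_a$. These words are at distance at least 2, so $K\le r^2$.

*Soundness.* Let $S$ have pairwise $K<r/2$. The words that $S$ places at a variable $x$ form an independent set, so they lie in a container $Q_x$. Write $\mu_x=\mu_{Q_x}$. By (3),
$$
|S|\le\eta M+4N\sum_{e=(x,y)}\ \sum_{(a,b)\text{ satisfying }e}\mu_x(a)\mu_y(b).
$$
Label the variables independently, giving $x$ the label $a$ with probability at least $\mu_x(a)/2$. The expected number of satisfied constraints is at least a quarter of the double sum. If the value is at most $\eta$, the double sum is therefore at most $4\eta|E|$, and $|S|\le17\eta M=\delta M$. ∎

**Remark (incentives).** Our hard instances do not rely on improper mechanisms. In QS and CA, truthful reporting is a best response to a truthful peer. In OA, apply one common uniformly random permutation to all signals, over an alphabet with more than $1/\tau$ symbols. This preserves $w$ and makes a node's own signal the unique most likely signal of each peer. In SD, take Gaussian signals with the same covariance and add a common Gaussian term. This preserves $w$, and the expected gain from misreporting tends to zero as the variance of that term grows.

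### Proof of Theorem 2

**Statement:** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no $\mathrm{poly}(n,1/\tau)$-time algorithm has ratio $\Omega(\tau^{2q/(2q+1)-\epsilon})$ on OA, QS or CA.*

*Proof.* For every small $\eta>0$, it is NP-hard to decide whether a $k$-vertex graph $H$ has independence number at least $k^{1-\eta}$ or at most $k^\eta$ (Håstad 1999; Zuckerman 2007). Let $\rho=\Theta(k^{-1/q})$ be as specified below, and set $\tau=\rho/k^2$.

Create a hub $h$ for each vertex of $H$, and a leaf $(h,v)$ for each ordered pair of vertices. The hubs form one *layer*, and the leaves of each hub form another. Each layer carries a copy of $H$. Set $w=\rho$ on the edges of each layer, $w=\tau$ between a hub and its leaves, and $w=0$ elsewhere. Take $J=\lceil3/\tau\rceil$ copies of this construction, with $w=0$ between copies. Let $f$ count the selected leaves, and let $B=2Jk^2\tau=2J\rho$.

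Suppose $I$ is an independent set of size at least $k^{1-\eta}$. In every copy, select the hubs $I$ and the leaves $I\times I$. Each selected node is paid $\tau$, so this set is feasible and has utility at least $Jk^{2-2\eta}$.

Suppose instead that the independence number is at most $k^\eta$. In a feasible set, at most $2J$ nodes are paid $\rho$. The remaining nodes are independent within each layer, and each remaining leaf needs its hub as a peer. Thus at most $Jk^\eta+2J$ hubs are selected, and the utility is at most
$$
2J+(Jk^\eta+2J)k^\eta\le5Jk^{2\eta}.
$$
The gap is $5k^{-2+4\eta}$, and $k^{-2}=\Theta(\tau^{2q/(2q+1)})$. Taking $\eta$ small proves the theorem, provided that $w$ is realized by signals.

We realize it as a mixture of scenarios. Signals not tied together by a scenario are distinct symbols in OA, and independent uniform signs in QS and CA.

With probability $1/2$, we correlate the layers as follows.

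- In OA, let $\rho=1/(2k)$. Number the vertices of $H$ and split its edges $uv$ into $k$ matchings according to $u+v\bmod k$. Choose one matching uniformly, and let matched nodes share a symbol.
- In QS and CA, let $\Sigma$ be a symmetric signing of the adjacency matrix of $H$ with spectral norm at most $C_0\sqrt k$, where $C_0$ is an absolute positive integer. A random signing has this property with positive probability (Vershynin 2018, Section 4.4). Put $s=1/(4C_0\lceil\sqrt k\rceil)$. Each layer independently takes the signs of a centered Gaussian vector with covariance $\mathrm{Id}+\sin(\pi s)\Sigma$, which is positive semidefinite. The signs of Gaussians with correlation $c$ have correlation $\frac2\pi\arcsin c$, so adjacent nodes have correlation $\pm2s$ in this scenario. This gives $\rho=s^2$ in QS and $\rho=s$ in CA.

Next, for each vertex $v$, one scenario gives every hub $h$ the same signal as its leaf $(h,v)$. It has probability $\tau$ in OA and CA, and $\sqrt\tau$ in QS. These $k$ probabilities sum to at most $1/2$. With the remaining probability, no signals are tied. The mixture has exactly the payments $w$. ∎

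### Proof of Lemma 3

**Statement:** *In OA, QS and CA, the numbers $\min\{1,2t^{-1/q}+tp_v\}$ are $t$-sparse.*

*Proof.* Fix $a\in V$ and a set $D\subseteq O\setminus\{a\}$ of size $t$. Let $W$ be the sum of $w(u,v)$ over ordered pairs of distinct nodes in $D$, so $W\le t\sum_{v\in D}p_v$. It suffices to show that
$$
G:=\sum_{v\in D}w(v,a)\le2t^{1-1/q}+W,
$$
because then $w(v,a)>2t^{-1/q}+tp_v$ cannot hold for all $v\in D$.

In OA, the events $X_u=X_a$ and $X_v=X_a$ together imply $X_u=X_v$. Bonferroni's inequality gives $G\le1+W$.

In CA, Cauchy–Schwarz gives
$$
G=\mathbb E\Big[X_a\sum_{v\in D}\mathrm{sgn}(\sigma_{va})X_v\Big]\le\sqrt{t+W}\le\sqrt t+W.
$$

In QS, we have $G=\mathbb E[X_a\sum_{v\in D}\sigma_{va}X_v]$. Applying Cauchy–Schwarz twice,
$$
G^2\le G+\sum_{u\ne v}\sigma_{ua}\sigma_{va}\sigma_{uv}\le G+G\sqrt W .
$$
Hence $G\le1+\sqrt W\le2+W$. ∎

### Proof of Lemma 4

**Statement:** *In ISO, the numbers $p_v$ are $K_d$-sparse and $|L_h|\le K_d$.*

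*Proof.* We use the classical bound on reverse nearest neighbors. For $a\in V$, let $D$ be the set of $v\in O\setminus\{a\}$ with $\|v-a\|\le\|v-h(v)\|$. Distinct $u,v\in D$ satisfy $\|u-v\|\ge\max\{\|u-a\|,\|v-a\|\}$, so they subtend an angle of at least $60^\circ$ at $a$. Thus $|D|\le K_d$. The set $D$ contains every $v\in O\setminus\{a\}$ with $w(v,a)>p_v$, and every $v$ with $h(v)=a$. ∎

### Proof of Lemma 5

**Statement:** *PPCTeams takes $O(n\log n/\tau)$ rounds, returns a feasible set, and has ratio $1/(100\Lambda)$ with a $\Lambda$-good search routine.*

*Proof. Feasibility.* By symmetry, each node of $S$ has a peer in $S$. Each $v\in S$ belongs to an accepted team, and no node of $S$ is blocked, so $p_S(v)$ is at most the cap of $v$ in that team. The cost is therefore at most $b\le B/2+3\le B$.

*Bounds on the proposals.* A round increases $\Phi$ by exactly $\pi(z)\le\Phi$. Hence every weight stays at most $2(n+1)^2\le(n+1)^3$. It follows that each node is blocked by at most $3\log_2(n+1)$ proposals. Since $1+x\ge2^x$ on $[0,1]$, the total caps of all proposals sum to at most $3B\log_2(n+1)$. Each is at least $2\tau$, which bounds the number of rounds.

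These bounds hold in every run, and each proposal is accepted by a fresh coin. By the choice of $\theta$:

- (i) given any history, a node outside $Z$ later enters $Z$ with probability at most $1/10$;
- (ii) the final $b$ has expectation at most $B/10$, so it exceeds $B/2$ with probability at most $1/5$.

*Utility of $U$.* We use the following consequence of submodularity. If a set is ordered and $\delta_v$ is the marginal utility of $v$ given its predecessors, then every subset $A$ satisfies
$$
f(A)\ge\sum_{v\in A}\delta_v. \tag{4}
$$

Let $O^*$ be the final value of $O'$ if the final $b$ is at most $B/2$, and let $O^*=\emptyset$ otherwise. By (i) and (ii), each node of $O$ lies in $O^*$ with probability at least $3/5$. By (4), $\mathbb Ef(O^*)\ge\frac35f(O)$.

Let the index $i$ denote values at the start of round $i$, and let $U$ denote the final set. If $O^*\ne\emptyset$, the loop can only have stopped because $\Phi>(n+1)^2$. In that case
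$$
\sum_i\frac{\pi(z_i)}{\Phi_i}\ge\sum_i\ln\frac{\Phi_{i+1}}{\Phi_i}\ge\ln(n+1).
$$
Since $O'$ shrinks and $U$ grows, $f(O'_i\mid U_i)\ge f(O^*\mid U)$. The search routine is $\Lambda$-good, so
$$
\sum_if(T_i\mid U_i)\ge\frac{\ln(n+1)}\Lambda\big(f(O^*)-f(U)\big).
$$
This inequality is trivially true when $O^*=\emptyset$. The expectation of its left side is $\mathbb Ef(U)/\theta$. Therefore
$$
\mathbb Ef(U)\ge\frac{\ln2}{30\Lambda}\Big(\frac35f(O)-\mathbb Ef(U)\Big),
$$
which gives $\mathbb Ef(U)\ge f(O)/(75\Lambda)$.

*Utility of $S$.* Order $U$ by time of first arrival. When $v$ arrives, $\delta_v$ is determined, and both $v$ and a peer in her team are outside $Z$. By (i), both stay outside $Z$ with probability at least $4/5$, and then $v\in S$. By (4), $\mathbb Ef(S)\ge\frac45\mathbb Ef(U)\ge f(O)/(100\Lambda)$. ∎

### Proof of Theorem 4

**Statement:** *With the greedy search, PPCTeams has ratio $\Omega(\tau^{2q/(2q+1)})$ on OA, QS and CA, in time $\mathrm{poly}(n,1/\tau)$.*

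*Proof.* The search takes polynomial time, so by Lemma 5 it suffices to show that it is $44t^2$-good.

The choice of $t$ gives $t^{-1/q}\le t^2\tau$ and $t^3\tau\ge1$. By Lemma 3, the numbers $\kappa_v=\min\{1,2t^2\tau+tp_v\}$ are $t$-sparse. Call $v\in O$ *light* if $p_v\le t\tau$, and *heavy* otherwise. Light nodes have $\kappa_v\le\kappa_0$.

We may assume that $G:=f(O'\mid U)>0$. Since $G$ lies between $\max_{v\in O'}f(v\mid U)$ and $n$ times that value, the search tries some $F\in(G/2,G]$. Fix this $F$ and its $\beta$. We show that some candidate has density at least $\beta/2\ge G/(44t^2\Phi)$. Suppose that none does.

*Heavy nodes.* For heavy $v\in O'$, the pair $\{v,h(v)\}$ is a candidate with price $2y_0/B$. Hence $f(v\mid U)\le\beta y_0/B$. There are at most $B/(t\tau)\le t^2B$ heavy nodes, so their marginal utilities sum to at most $\beta t^2\Phi$.

*Light nodes.* Fix a hub $h$ whose set $L$ of light leaves in $O'$ is nonempty. Then $h\notin Z$, and the search grows a set $A$ for it. By the eligibility test,
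$$
f(A\mid U)\ge\beta\sum_{v\in A}\pi(v,\kappa_0). \tag{5}
$$

If $|A|\kappa_0\ge1$, the price of $h$ with cap 1 is at most the sum in (5), and that candidate has density at least $\beta/2$. So the growth of $A$ stopped because no node was eligible. Also $f(A\mid U)\le\beta\pi(h,\kappa_h)$, since otherwise (5) gives density at least $\beta/2$ to the candidate with hub cap $\kappa_h$.

Consider $v\in L\setminus A$ with $f(v\mid U\cup A)\ge\beta\pi(v,\kappa_0)$. As $v$ is not eligible, some $u\in A$ has $w(v,u)>\kappa_0\ge\kappa_v$. Charge $v$ to the first such $u$. When $u$ was added, $v$ was eligible, so $f(v\mid U\cup A)$ is at most the marginal utility that $u$ had then.

By sparsity, each $u$ is charged at most $\gamma_h=\min\{t,|L_h|\}$ times. Since $\gamma_h\ge1$, submodularity gives
$$
f(L\mid U)\le(1+\gamma_h)f(A\mid U)+\beta\sum_{v\in L}\pi(v,\kappa_0)
\le2\beta\gamma_h\,\pi(h,\kappa_h)+\beta\sum_{v\in L}\pi(v,\kappa_0).
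$$

*Summation.* We have
$$
\sum_{h\in O}\gamma_h\kappa_h\le\sum_{h\in O}\big(2t^2\tau|L_h|+t^2p_h\big)\le3t^2B .
$$
Thus (2) gives $\sum_h\gamma_h\pi(h,\kappa_h)\le3t^2\Phi$. Raising $\kappa_v$ to $\kappa_0$ on the light nodes preserves sparsity, and $\kappa_0|O|\le3t^2B$. So (2) also gives $\sum_{v\text{ light}}\pi(v,\kappa_0)\le3t^2\Phi$.

Adding the heavy and light contributions,
$$
G\le(1+6+3)\,\beta t^2\Phi=\tfrac{10}{11}F<G,
$$
which is a contradiction. ∎
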